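# REDUCING OPEN SPACE RISK ON ARBITRARY DATA: ONE MARGIN IS QUASI-POLYNOMIAL, TWO ARE HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A closed decision region has finite volume, but nearly all of that volume may still be open space. We ask when a learner that sees only normal data can compute a region that accepts most normal data and has open space risk at most $\delta$. If the normal region is an unknown intersection of $r$ margins or halfspaces in $\mathbb R^n$, we solve this problem in time quasi-polynomial in $n$, $r$ and $1/\delta$. The distribution of the data inside the region is arbitrary. We then classify linear separators by the cost of this task. Hyperplane separators take polynomial time. One margin takes quasi-polynomial time, and statistical query learners cannot make this polynomial. Two or more margins are as hard as learning with errors.

## 1 INTRODUCTION

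An anomaly detector should accept normal data and little else. Scheirer et al. (2013) measure the excess by open space risk (OSR), the fraction of the accepted volume that is open space. Lau et al. (2023) approach OSR through closing numbers, which count the units needed to make the accepted volume finite. Lau et al. (2024) extend linear classifiers to several margins and observe that these are more expressive while their closing number remains $n$.

Finite volume, however, does not bound OSR. If the normal region is the standard simplex, the unit cube encloses it and has OSR $1-1/n!$. The convex hull of the sample has no OSR when the normal region is convex, but it rejects every new datum if the data are uniform on a sphere.

We determine when geometry can make OSR small, with no probabilistic model of the normal data or the anomalies. There are two findings. First, when each unit has one margin, a quasi-polynomial algorithm achieves any inverse-polynomial OSR on every data distribution. It closes the data with $n$ margins and then removes open space with semidefinite cuts. Second, under a standard cryptographic assumption, no such algorithm exists for even a single unit with two margins. Classes with the same closing number can therefore differ greatly in the cost of reducing OSR. Appendix D discusses related works.

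## 2 ENCLOSING ARBITRARY DATA WITH LITTLE OPEN SPACE

**Learning problem** For $S\subseteq\mathbb R$, an *$S$-unit* is a set $\{x\in\mathbb R^n: w^Tx+b\in S\}$ with $w\ne0$. These are the $S$-membership separators of Lau et al. (2024) without label flipping, as used in their detector. A *margin* is an $S$-unit where $S$ is one closed bounded interval of positive length.

Normal data follow a distribution $D$ with $D(H)=1$ for an unknown normal region $H$. Nothing else is assumed about $D$. It may be discrete, clustered, or confined to a tiny part of $H$. We take open space to be the complement of $H$, so an accepted region $A$ has OSR

$$R_{\mathcal O}(A;H):=\frac{\mathrm{Vol}(A\setminus H)}{\mathrm{Vol}(A)}.\tag{1}$$

We set this to $0$ if $A$ has zero volume and to $1$ if $A$ has infinite volume.

An *$(\epsilon,\delta)$-learner* for a class of regions receives independent samples from $D$ and returns a membership test for a region $A$. For every $H$ in the class and every such $D$, it must achieve
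$$\mathbb E\,D(\mathbb R^n\setminus A)\le\epsilon\qquad\text{and}\qquad\mathbb E\,R_{\mathcal O}(A;H)\le\delta.$$
The first quantity is the false alarm rate. Running time counts operations on real numbers and includes the membership test. Throughout, $n\ge2$ and $\epsilon,\delta,\beta\le1/2$.

**One margin** A *pencil of order $N$* is an affine map $M$ from $\mathbb R^n$ to symmetric $N\times N$ matrices. It defines the convex region $\{x:M(x)\succeq0\}$, called a *spectrahedron*. Intersections of spectrahedra are spectrahedra, and their orders add. Our main result applies to any finite set of points.

**Theorem 2.1.** *Let $L=\log(1/\delta)$. There is a randomized algorithm that, given any set $X$ of $m$ points in $\mathbb R^n$, runs in time $n^{O(L^{22}\log n)}\,\mathrm{poly}(m,\log(1/\beta))$ and returns a spectrahedron $A\supseteq X$ of order $n^{O(L^6)}$. With probability at least $1-\beta$, every halfspace $H\supseteq X$ satisfies $R_{\mathcal O}(A;H)\le\delta$.*

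The order of $A$ does not depend on $m$. Hence $A$ generalizes, unlike the convex hull.

**Corollary 2.2.** *Let $L=\log(4r/\delta)$. Intersections of $r$ margins or halfspaces have an $(\epsilon,\delta)$-learner that uses $n^{O(L^6)}\epsilon^{-1}\log(1/\epsilon)$ samples and time $n^{O(L^{22}\log n)}\,\mathrm{poly}(1/\epsilon)$.*

*Given a membership test for a closed convex set that contains the sample, the learner can also keep $A$ inside that set. This adds only that set's false alarm rate to $\epsilon$.*

When $R_{\mathcal O}(A;H)\le\delta$, we have $\mathrm{Vol}(A)\le\mathrm{Vol}(H)/(1-\delta)$. So the output is almost as small as the best layer of $r$ margins that encloses $D$. The second statement covers supervised anomaly detection: a convex classifier trained against seen anomalies can be trimmed to have small OSR without losing any detections.

**Several margins** The shape of $S$ determines the cost of learning, already for a single unit. The learning with errors problem (LWE) and statistical queries are recalled in Appendix C.

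**Theorem 2.3.** *Fix $S$ and consider the class of $S$-units.*

1. *If $S$ consists of $s$ points, there is an $(\epsilon,0)$-learner with running time $n^{O(s)}\,\mathrm{poly}(1/\epsilon)$.*
2. *If $S$ is one closed bounded interval of positive length, or a closed half-line, Corollary 2.2 applies. For each fixed $\delta$, polynomial time suffices. However, for fixed small $\delta$ and large $n$, a statistical query $(0.1,\delta)$-learner needs $n^{\Omega(\log(1/\delta))}$ queries or tolerance $n^{-\Omega(\log(1/\delta))}$.*
3. *If $S$ is a union of $s\ge2$ disjoint closed bounded intervals of positive length, then LWE in dimension $d$ reduces to one run of a $(0.1,\delta)$-learner with $n,1/\delta\le\mathrm{poly}(d)$. The same holds for $s=1$ if label flipping is allowed.*

Part 1 is folklore and is included for comparison. If LWE requires time $\exp(d^{\Omega(1)})$, as conjectured, the learners in part 3 require time $\exp(n^{\Omega(1)})$.

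**Method** Suppose an unknown affine function $\ell$ is nonpositive on $X$ and positive on a $\delta$ fraction of the current region. We do not try to recover $\ell$ exactly.

If the region extends well beyond the hyperplane $\ell=0$, some low-degree polynomial $g$ gives $g^2\ell$ a positive average over the region. A semidefinite relaxation of the search for $(g,\ell)$ then yields a cut. The cut is convex, so we can keep sampling from the region after its volume has shrunk exponentially.

Otherwise, the region has a sharp edge just beyond the hyperplane. We show that the direction of a sharp edge can be guessed with inverse quasi-polynomial probability. Restricting to a margin in that direction increases the fraction where $\ell>0$ fivefold. After $O(\log(1/\delta))$ restrictions, the first case must occur.

## 3 CONCLUSION

We showed that closed regions built from single margins can be learned with small open space risk on arbitrary data in quasi-polynomial time. A second margin, or label flipping, makes the same task cryptographically hard. Our exponents are not optimized, and the algorithm assumes that the normal training data contain no anomalies. Tolerating an inverse-polynomial fraction of unlabeled anomalies is left open.

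## A BACKGROUND ON LOG-CONCAVE MEASURES

We write $\nu_B$ for the uniform measure on a convex body $B$, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants that may change between lines. Log-concavity is preserved by taking marginals and by multiplying the density by the exponential of a concave function. The tail function of a log-concave real variable is log-concave. We also use the following known results.

**F1** (Lovász & Vempala, 2007, Section 5). A log-concave real variable $\xi$ with standard deviation $\sigma$ has density at most $1/\sigma$ and satisfies $\mathbb P(|\xi-\mathbb E\xi|>\rho\sigma)\le e^{1-\rho}$. A log-concave density on $\mathbb R^k$ with identity covariance is at most $(C\sqrt k)^k$.

**F2** (Kannan et al., 1995). If $\nu_B$ has mean zero and identity covariance, then $B$ contains the unit ball and lies in the ball of radius $n+1$.

**F3** (Carbery & Wright, 2001). Under a log-concave probability measure, a polynomial $f$ of degree at most $k$ satisfies $\|f\|_2\le C^k\|f\|_1$.

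**F4** (Klartag, 2023). A log-concave measure on $\mathbb R^n$ with covariance $\Sigma$ satisfies $\mathrm{Var} f\le C\log n\,\|\Sigma\|\,\mathbb E|\nabla f|^2$ for smooth $f$.

**F5** (Stochastic localization: Eldan, 2013; Lee & Vempala, 2017; Klartag & Lehec, 2024). Let $\pi$ have bounded support, let $Y\sim\pi$, and let $\theta_u=uY+W_u$ for an independent Brownian motion $W$. Let $\pi_u$ be the probability measure proportional to $e^{\theta_u^Ty-u|y|^2/2}\pi$, with mean $a_u$ and covariance $\Sigma_u$. Then, for a Brownian motion $\widetilde W$,
$$d\Sigma_u=\sum_{j=1}^nG_j\,d\widetilde W_j-\Sigma_u^2\,du,\qquad G_j=\mathbb E_{\pi_u}\big[(y-a_u)_j\,(y-a_u)(y-a_u)^T\big].$$

**F6** (Lovász & Vempala, 2007). Let a convex body with a membership test lie between known concentric balls of radii $\rho$ and $R$. Let $\psi$ be concave and $\Gamma$-Lipschitz on it. Then the density proportional to $e^\psi$ can be sampled within total variation distance $\zeta$ in time $\mathrm{poly}(n,R/\rho,\Gamma R,\log(1/\zeta))$.

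## B PROOF OF THEOREM 2.1

Round $L$ up to an integer exceeding a sufficiently large absolute constant. Put
$$t=L^3,\qquad K=tL^3,\qquad\tau=L^{-15}(\log n)^{-2}.$$
Let $\phi(y)$ be the vector of all $N=\binom{n+K}{K}$ monomials of degree at most $K$. For a pencil $M$ of order $N$, define $f_M(y)=\phi(y)^TM(y)\phi(y)$. This polynomial has degree at most $2K+1$ and depends linearly on $M$. Moreover,
$$f_M(y)<0\quad\text{implies}\quad M(y)\not\succeq0.\tag{2}$$

### B.1 THE ALGORITHM

If $X$ lies in a proper affine subspace, return its affine hull. This is a spectrahedron of zero volume and order at most $2n$.

Otherwise, translate one point of $X$ to the origin and compute a 2-approximate barycentric spanner in polynomial time (Awerbuch & Kleinberg, 2004). This is a basis chosen from $X$ in which all points of $X$ have coordinates in $[-2,2]$. In these coordinates, start with $A=[-2,2]^n$, an intersection of $n$ margins.

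The region $A$ will only shrink, and it will remain convex and contain $X$. Thus it always contains the standard simplex. Its volume stays between $1/n!$ and $4^n$, and F6 lets us sample from it.

A *trial* starts from $B=A$ and repeats the following round $L$ times.

1. **Normalize.** Sample from $\nu_B$ by rejection from $\nu_A$. Change coordinates so that the empirical mean is $0$ and the empirical covariance is $I$.
2. **Cut.** Draw $n^{O(K)}$ points from $\nu_B$ and let $\widehat{\mathbb E}$ denote the average over them. Use the ellipsoid method to look for a pencil with
$$M(x)\succeq0\ \text{ for all }x\in X,\qquad\widehat{\mathbb E}f_M\le-\tfrac14.\tag{3}$$
If one is found, record it as a candidate.
3. **Guess.** Draw independent $Y\sim\nu_B$ and $Z\sim\mathcal N(0,I)$, and set $\theta=\tau Y+\sqrt\tau Z$. Let $\nu_\theta$ be proportional to $e^{\theta^Ty-\tau|y|^2/2}\nu_B$. Compute an empirical covariance $\widehat\Sigma$ of $\nu_\theta$ to accuracy $L^{-4}$. Choose a uniformly random unit vector $v$ in the span of the $\min(L,n)$ bottom eigenvectors of $\widehat\Sigma$.
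4. **Restrict.** Draw $Y'\sim\nu_B$ and intersect $B$ with the margin $\{y:|v^T(y-Y')|\le1/20\}$.

A trial is stopped once it exceeds a time limit of $n^{O(K)}\mathrm{poly}(m)$. Step 4 changes only the trial's working body $B$. It does not change $A$.

**Proposition B.1.** *Suppose an affine function $\ell$ is nonpositive on $X$ and $\nu_A(\ell>0)\ge e^{-L}$. With probability at least $\exp(-L^{22}\log^2n)$, a trial records a candidate whose spectrahedron excludes at least a fraction $\gamma=e^{-CK}$ of $A$.*

In B.2 and B.3 we analyze one round. Write $\nu=\nu_B$ and assume that
$$p:=\nu(\ell>0)\ge e^{-L},\qquad\mathrm{Vol}(B)\ge e^{-2L}\,\mathrm{Vol}(A).\tag{4}$$
By the moment bounds from F1, step 1 with $\mathrm{poly}(n)$ samples ensures the following with probability at least $0.99$. The mean $\bar y$ of $\nu$ has norm at most $0.1$, and its covariance lies between $I/2$ and $2I$. We condition on this event. By F2, $B$ then lies between the origin-centered balls of radii $1/2$ and $3n$.

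Rescale $\ell$ so that $\ell(y)=w^Ty-b$ with $|w|=1$ in the new coordinates. Call the round *soft* if $\nu(\ell>1/t)\ge e^{-2}p$, and *sharp* otherwise. We treat sampling as exact until B.4.

### B.2 SOFT ROUNDS

The two lemmas here hold for any integer $1\le t\le e^{2L}$, with $K=tL^3$.

**Lemma B.2.** *In a soft round, some polynomial $g$ of degree $K$ satisfies $\mathbb E_\nu[g^2\ell]\ge\max\{1,\tfrac12\mathbb E_\nu|g^2\ell|\}$.*

*Proof.* Let $\ell_+$ and $\ell_-$ be the positive and negative parts of $\ell$. By F1 and (4), $\mathbb E\ell\ge-\sqrt2(L+1)$. Applying F1 again gives $\|\ell_-\|_{2K+1}\le C_1K$ for an absolute constant $C_1\geq 1$. Put $R=4C_1K$ and
$$g=T_K(1+2\ell/R),$$
where $T_K$ is the Chebyshev polynomial.

We have $|T_K(z)|\le1$ for $|z|\le1$ and $|T_K(z)|\le(2|z|)^K$ otherwise. Hence $g^2\le1+(4\ell_-/R)^{2K}$ wherever $\ell\le0$, and
$$\mathbb E[g^2\ell_-]\le C_1K+(4/R)^{2K}(C_1K)^{2K+1}=2C_1K.$$

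For $z\ge0$ we have $T_K(1+z)\ge\frac12(1+\sqrt{2z})^K$. So wherever $\ell>1/t$,
$$g\ge\tfrac12\exp\big(K/\sqrt{tR}\big)=\tfrac12\exp(cL^{3/2}).$$
Softness gives $\mathbb E[g^2\ell_+]\ge e^{-L-2}\exp(2cL^{3/2})/(4t)$. Since $t,K\le e^{3L}$ and $L$ is large, this exceeds $6C_1K+2$. Both inequalities follow. ∎

**Lemma B.3.** *In a soft round, with probability at least $0.99$, step 2 records a candidate that excludes a fraction $e^{-CK}$ of $A$.*

*Proof.* By F3, there is $\kappa=e^{O(K)}$ such that $\|f\|_2\le\kappa\|f\|_1$ for all polynomials $f$ of degree at most $2K+1$. Expand these polynomials in an orthonormal basis. This shows that $\sup_f|\widehat{\mathbb E}f-\mathbb Ef|^2/\|f\|_2^2$ has expectation at most $(n+1)^{2K+1}$ divided by the number of points drawn. By Markov's inequality, $n^{O(K)}$ points ensure, with probability $0.99$,
$$|\widehat{\mathbb E}f-\mathbb Ef|\le\tfrac14\|f\|_1\quad\text{for all such }f.\tag{5}$$

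*The program is feasible.* Write $g=\mathbf g^T\phi$ and set $M^*(x)=-\ell(x)\,\mathbf g\mathbf g^T$. This pencil is positive semidefinite on $X$, and $f_{M^*}=-g^2\ell$. Lemma B.2 and (5) give $\widehat{\mathbb E}f_{M^*}\le-\frac12\mathbb E[g^2\ell]\le-\frac12$.

*The ellipsoid method finds a solution.* For nonzero $x\in A$, some section of $B$ orthogonal to $x$ has area at least $\mathrm{Vol}(B)/(6n)$. The cone from $x$ over this section lies in $A$ and has height at least $|x|-3n$. By (4), $|x|\le9n^2e^{2L}$. The hyperplane $\ell=0$ meets $A$, so $|b|$ obeys the same bound.

Consequently, for a suitable $\Lambda=(ne^L)^{O(K)}$, the coefficients of $M^*$ are at most $\Lambda$, and every pencil within distance $\Lambda^{-2}$ of $M^*+\Lambda^{-1}I$ satisfies (3). The ellipsoid method therefore finds a feasible pencil in time $n^{O(K)}\mathrm{poly}(m)$.

*Every solution gives a cut.* Let $M$ satisfy (3) and put $f=f_M$. Then $f\ne0$, and (5) gives $\mathbb Ef\le\frac14\|f\|_1$. Thus $\mathbb Ef_-\ge\frac38\|f\|_1$. By Cauchy–Schwarz, $\nu(f<0)\ge(3/(8\kappa))^2$. Now apply (2) and (4). ∎

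### B.3 SHARP ROUNDS

Let $\pi$ be the probability measure proportional to $e^{t\ell}\nu$, and let $\Sigma_0$ be its covariance. The algorithm does not know $\pi$. We show that $w$ lies close to the span of the bottom eigenvectors of $\Sigma_0$, and that step 3 has a noticeable chance of reproducing $\Sigma_0$.

**Lemma B.4.** *In a sharp round:*

*(a) $d\pi/d\nu\le e^{L+3}$ on a set of $\pi$-measure at least $0.9$;*

*(b) $w^T\Sigma_0w\le CL^{-4}$;*

*(c) $\|\Sigma_0\|\le25L^2$;*

*(d) if $n\ge L$, the $L$-th smallest eigenvalue of $\Sigma_0$ is at least $c/L$.*

*Proof.* The tail $F(\rho)=\nu(\ell>\rho)$ is log-concave, with $F(0)=p$ and $F(1/t)<e^{-2}p$. Hence $F(\rho)\le pe^{-2t\rho}$ for $\rho\ge1/t$. For such $\rho$,
$$\mathbb E_\nu\big[e^{t\ell}\,\mathbb I(\ell>\rho)\big]=e^{t\rho}F(\rho)+\int_\rho^\infty te^{tu}F(u)\,du\le2pe^{-t\rho}.$$
Since $\mathbb E_\nu e^{t\ell}\ge p\ge e^{-L}$, we obtain
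$$\pi(\ell>\rho)\le2e^{-t\rho},\qquad\pi(\ell<-\rho)\le e^{L-t\rho}.$$
Part (a) follows with the set $\{\ell\le3/t\}$. Integrating the tails gives $\mathbb E_\pi\ell^2\le CL^2/t^2$, which proves (b).

Part (a) implies that every event $E$ satisfies
$$\pi(E)\le0.1+e^{L+3}\nu(E).\tag{6}$$
For a unit vector $z$, F1 and (6) give $\pi(|z^T(y-\bar y)|\le2L)\ge0.8$. The density bound in F1 then bounds the standard deviation of $z^Ty$ under $\pi$ by $5L$. This proves (c).

For (d), let $\lambda$ be the eigenvalue in question and project onto the bottom $L$ eigenvectors. By Markov's inequality, a ball of radius $\sqrt{2L\lambda}$ has projected $\pi$-measure at least $1/2$. By (6), it has projected $\nu$-measure at least $e^{-2L}$. Its volume is at most $(C\sqrt\lambda)^L$, and the projected density of $\nu$ is at most $(C\sqrt L)^L$ by F1. Hence $(C\sqrt{L\lambda})^L\ge e^{-2L}$, which gives (d). ∎

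**Lemma B.5.** *In a sharp round, the localization of $\pi$ in F5 satisfies $\|\Sigma_\tau-\Sigma_0\|\le L^{-4}$ with probability at least $3/4$.*

*Proof.* Stop the process when $\|\Sigma_u-\Sigma_0\|$ first reaches $L^{-4}$. Until then, $\|\Sigma_u\|\le26L^2$. The drift up to time $\tau$ therefore has norm at most $CL^4\tau\le L^{-4}/2$.

To control the martingale part, fix a unit vector $z$. Let $y$ have law $\pi_u$, translated to mean zero, and put $Q=\mathbb E[(z^Ty)\,yy^T]$. By Cauchy–Schwarz and F4,
$$\|Q\|_F^4=\big(\mathbb E[(z^Ty)\,y^TQy]\big)^2\le\|\Sigma_u\|\,\mathrm{Var}(y^TQy)\le C\log n\,\|\Sigma_u\|^3\,\|Q\|_F^2.$$
Since $z^T(\sum_jG_j^2)z=\|Q\|_F^2$, we get $\sum_jG_j^2\preceq\Gamma I$ with $\Gamma=CL^6\log n$.

Let $U_u$ be the stopped martingale part. The second derivative of $U\mapsto\mathrm{tr}\,e^U$ in a symmetric direction $G$ is at most $\mathrm{tr}(e^UG^2)$. Itô's formula and Grönwall's inequality therefore give $\mathbb E\,\mathrm{tr}\,e^{\lambda U_\tau}\le ne^{\lambda^2\Gamma\tau/2}$ for every real $\lambda$. Markov's inequality, optimized over $\lambda$, yields
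$$\mathbb P\big(\|U_\tau\|\ge L^{-4}/2\big)\le2n\exp\Big(-\frac{L^{-8}}{8\Gamma\tau}\Big)=2n\exp(-cL\log n)\le\tfrac14.$$
Outside this event, the process is not stopped by time $\tau$. ∎

**Lemma B.6.** *In a sharp round, with probability at least $\exp(-L^{21}\log^2n)$, steps 3 and 4 produce a body $B'$ with*
$$\nu(B'\cap\{\ell>0\})\ge0.8p\qquad\text{and}\qquad\nu(B')\le0.15.$$

*Proof.* Let $\mathbb P$ be the law of $(Y,Z)$ in step 3. Put $h=tw/\sqrt\tau$, so that $|h|^2=L^{21}\log^2n$. Let $\mathbb Q$ be the law under which $Y\sim\pi$ and $Z\sim\mathcal N(h,I)$ independently. We can write
$$\theta=tw+\big(\tau Y+\sqrt\tau(Z-h)\big).$$
The term $tw$ turns $\nu$ into $\pi$. So under $\mathbb Q$, the measure $\nu_\theta$ is distributed as $\pi_\tau$ in F5.

By Lemmas B.4(a) and B.5, the following all hold with $\mathbb Q$-probability at least $1/2$:
$$\|\mathrm{Cov}(\nu_\theta)-\Sigma_0\|\le L^{-4},\quad\frac{d\pi}{d\nu}(Y)\le e^{L+3},\quad h^T(Z-h)\le2|h|,\quad|Z-h|\le10\sqrt n.$$
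On this event,
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{d\pi}{d\nu}(Y)\,e^{h^TZ-|h|^2/2}\le\exp\big(L+3+2|h|+|h|^2/2\big).$$
The event therefore has $\mathbb P$-probability at least $\exp(-\frac23|h|^2)$. It also ensures $|\theta|\le Cn+t$. By F6, $\mathrm{poly}(n,L)$ membership tests then give $\|\widehat\Sigma-\Sigma_0\|\le2L^{-4}$ with probability at least $0.99$.

Let $E$ be the span chosen in step 3. If $n\le L$, then $w\in E$. Otherwise, Lemma B.4(d) shows that $\widehat\Sigma\succeq(c/L)I$ on $E^\perp$, and Lemma B.4(b) gives $w^T\widehat\Sigma w\le CL^{-4}$. In both cases, $w$ is within $CL^{-3/2}$ of a unit vector in $E$. The unit sphere of $E$ can be covered by $(3L^{3/2})^L$ caps of radius $L^{-3/2}$. So with probability $e^{-O(L\log L)}$,
$$|v-w|\le CL^{-3/2}.$$

Given such a $v$, consider
$$B_0=\big\{y\in B:\ 0<\ell(y)\le1/t,\ \ |(v-w)^T(y-\bar y)|\le1/100\big\}.$$
Sharpness and F1 give $\nu(B_0)\ge(1-e^{-2})p-\exp(1-cL^{3/2})\ge0.8p$. Thus $Y'\in B_0$ with probability at least $0.8e^{-L}$. In that case, every $y\in B_0$ satisfies
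$$|v^T(y-Y')|\le1/t+2/100\le1/20,$$
so $B_0\subseteq B'$. The margin has width $0.1$, so F1 gives $\nu(B')\le0.1\sqrt2\le0.15$. Multiplying the probabilities proves the lemma. ∎

### B.4 COMPLETING THE PROOF

*Proof of Proposition B.1.* After $j$ sharp rounds that succeed as in Lemma B.6,
$$\nu_B(\ell>0)\ge5^je^{-L},\qquad\mathrm{Vol}(B\cap\{\ell>0\})\ge0.8^je^{-L}\,\mathrm{Vol}(A).$$
The first inequality forces $j\le L/\log5$. Hence (4) holds throughout, and a soft round occurs within $L$ rounds. Lemma B.3 applies to that round.

Including the normalization steps, the success probability is at least $\exp(-0.7L^{22}\log^2n)$. By F6, we can make the total sampling error less than half of this within the time limit. ∎

*Proof of Theorem 2.1.* Put $T=\lceil4\gamma^{-1}\log(4^nn!)\rceil+1$. Repeat the following at most $T$ times.

Run $\lceil\exp(L^{22}\log^2n)\log(2T/\beta)\rceil$ independent trials on the current $A$. Test each candidate on fresh samples from $\nu_A$. If some candidate excludes at least a $\gamma/2$ fraction of its test points, intersect $A$ with the spectrahedron of one such candidate. Otherwise, stop. At the end, return $A$.

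By Chernoff bounds, we can use enough test points that, with probability $1-\beta/2$, all tests are accurate in the following sense. Every candidate excluding a fraction $\gamma$ of $A$ passes, and none excluding less than $\gamma/4$ passes. Each cut then multiplies the volume by at most $1-\gamma/4$. The volume stays between $1/n!$ and $4^n$, so the algorithm stops before making $T$ cuts.

Suppose that at the start of an iteration some halfspace containing $X$ has OSR above $\delta$. Fix one such halfspace. By Proposition B.1, all trials fail with probability at most $\beta/(2T)$. A union bound shows that, with probability at least $1-\beta$, the algorithm stops only when no such halfspace exists.

Every cut contains $X$ by (3). The final order is at most $2n+TN=n^{O(L^6)}$, and the running time is as claimed. ∎

### B.5 PROOF OF COROLLARY 2.2

Apply Theorem 2.1 to the sample with risk $\delta/(4r)$ and $\beta=\delta/2$. The normal region is an intersection of at most $2r$ halfspaces, each containing the sample almost surely. Summing their risks bounds the expected OSR by $\delta$.

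A symmetric matrix is positive semidefinite exactly when the coefficients of its characteristic polynomial alternate weakly in sign. Membership in a spectrahedron of order $N_0$ is thus decided by $N_0$ polynomial inequalities of degree at most $N_0$ in at most $(n+1)N_0^2$ parameters. These regions have VC dimension $V=\mathrm{poly}(n,N_0)$ (Goldberg & Jerrum, 1995).

With $O(V\epsilon^{-1}\log(1/\epsilon))$ samples, with probability $1-\epsilon/2$, every such region containing the sample has false alarm rate at most $\epsilon/2$ (Blumer et al., 1989). This proves the first statement.

For the second, intersect the initial region in B.1 with the given convex set. The proof of Theorem 2.1 is unchanged. The output is the intersection of that set with a spectrahedron as above, so the two false alarm rates add at worst. ∎

## C PROOF OF THEOREM 2.3

### C.1 FINITE $S$

Return the common zero set $A$ of all polynomials of degree at most $s$ that vanish on the sample. One of these is $\prod_{\sigma\in S}(w^Tx+b-\sigma)$, so $A\subseteq H$ and $A$ has zero volume.

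A new point is rejected only if its vector of monomials lies outside the span of those of the sample. Among $m+1$ points, at most $\binom{n+s}{s}$ have this property with respect to the others. By symmetry, the expected false alarm rate is at most $\binom{n+s}{s}/(m+1)$. ∎

### C.2 $S$ IS ONE INTERVAL

**Polynomial time for fixed $\delta$** In Appendix B, take $t=\lceil4/\delta\rceil$ and $K=tL^3$. If $p\ge\delta$, then F1 gives $\nu(\ell>1/t)\ge p-\sqrt2/t\ge p/2$, so the first round is soft. A trial consisting only of steps 1 and 2 therefore succeeds with constant probability. The arguments of B.4 and B.5 give running time $n^{O(K)}\mathrm{poly}(1/\epsilon)$.

**Lower bound** A statistical query learner submits functions $f:\mathbb R^n\to[0,1]$ and receives $\mathbb E_Df$ up to an additive tolerance.

Fix $k\ge1$ and put $b=2\sqrt{k+1}$. Gauss–Hermite quadrature gives $k+1$ nodes in $(-b,b)$ with positive weights that match the standard Gaussian moments of orders $0,\dots,k$. Spread each node uniformly over a short interval. The Vandermonde matrix is invertible, so slightly adjusted positive weights still match these moments.

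The resulting distribution is supported on $[-b,b]$. It has a bounded density $1+\psi$ relative to the Gaussian, and $\psi$ has no Hermite components of degree at most $k$.

Let $D_0=\mathcal N(0,I)$. For a uniformly random unit vector $w$, put $\psi_w(x)=\psi(w^Tx)$ and $D_w=(1+\psi_w)D_0$. This distribution is supported on the margin $|w^Tx|\le b$ and on the halfspace $w^Tx\le b$. Let $H_w$ be whichever of these is an $S$-unit.

The Hermite expansion gives $|\langle\psi_w,\psi_{w'}\rangle|\le\|\psi\|_2^2\,|w^Tw'|^{k+1}$ in $L^2(D_0)$. For a query $f$, let $\sigma_w$ be the sign of $\langle f,\psi_w\rangle$. Then
$$\mathbb E_w|\mathbb E_{D_w}f-\mathbb E_{D_0}f|=\big\langle f,\mathbb E_w\sigma_w\psi_w\big\rangle\le\big(\mathbb E_{w,w'}|\langle\psi_w,\psi_{w'}\rangle|\big)^{1/2}=O_k\big(n^{-(k+1)/4}\big).\tag{7}$$

Suppose a learner makes at most $n^{k/8}$ queries with tolerance $n^{-k/8}$. Let $A$ be its output when all queries are answered according to $D_0$, so that $A$ is independent of $w$. By (7) and Markov's inequality, these answers are valid for $D_w$ with probability $1-o(1)$.

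The false alarm guarantee, together with (7) for $f=\mathbb I_A$, gives $\mathbb E\,D_0(A)\ge0.9-o(1)$. So with probability at least $0.8-o(1)$, we have $D_0(A)\ge1/2$ and hence $\mathrm{Vol}(A)\ge\frac12(2\pi)^{n/2}$.

If this volume is infinite, the OSR is $1$. Otherwise, all but an $o(1)$ fraction of $A$ lies outside the ball of radius $\sqrt n/2$, whose volume is at most $(2\pi)^{n/2}(e/4)^{n/2}$. Each point outside this ball lies outside $H_w$ with probability at least $\Phi(-2b)-o(1)$, where $\Phi$ is the Gaussian distribution function.

The expected OSR is thus at least $0.8\,\Phi(-2b)-o(1)\ge e^{-Ck}$ for large $n$. This exceeds $\delta$ for $k=\lfloor c\log(1/\delta)\rfloor$. ∎

### C.3 $S$ IS A COLLECTION OF INTERVALS

Let $q\ge128$ be a power of two with $q\le\mathrm{poly}(d)$. LWE (Regev, 2009) asks us to distinguish uniform samples $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$ from samples with uniform $a$ and
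$$b=a^Tz+e\bmod q.$$
Here $z$ is a fixed secret, and the independent errors satisfy $|e|\le E:=\lfloor q/100\rfloor$. The reduction works for every such error distribution, including the usual narrow discrete Gaussian truncated at $E$.

**Linear constraints** Represent residues by $0,\dots,q-1$ and write $(a,b)$ as a string $u$ of $k=(d+1)\log_2q$ bits. The integer $\lambda(u)=b-a^Tz$ is linear in $u$. Call $u$ *valid* if $\lambda(u)$ is within $E$ of a multiple of $q$. All LWE samples are valid, but at most a $0.03$ fraction of all strings are. Validity is equivalent to
$$(\lambda(u)-jq-E)\,(\lambda(u)-(j+1)q+E)\ge0\qquad\text{for all integers }-dq\le j\le0.$$

Put $\xi(u)=(u_iu_j)_{i\le j}\in\{0,1\}^n$, where $n=k(k+1)/2$. The inequalities above are linear in $\xi$. A Boolean vector has the form $\xi(u)$ exactly when, for all $i<j$,
$$\xi_{ij}\le\xi_{ii},\qquad\xi_{ij}\le\xi_{jj},\qquad\xi_{ij}\ge\xi_{ii}+\xi_{jj}-1.$$
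In total we have $\mathrm{poly}(d)$ inequalities $\alpha^T\xi\le\alpha_0$ with integer coefficients. They satisfy $\|\alpha\|_1\le W$ for some $W=\mathrm{poly}(d)$ independent of $z$.

Let $\eta=\min\{c_S,1/(4W)\}$, where $c_S>0$ is small and depends only on $S$. Let $V_0$ be the union of the disjoint cubes $\xi(u)+[0,\eta]^n$, and let $V$ be the union over valid $u$. Then $\mathrm{Vol}(V)\le0.03\,\mathrm{Vol}(V_0)$. Moreover, $V$ is defined by
$$0\le x_i\le1+\eta,\qquad x_i\notin(\eta,1),\qquad\alpha^Tx\le\alpha_0+\tfrac12.\tag{8}$$

**Writing $V$ as an intersection of $S$-units** For each coordinate, take a unit with one of its intervals covering $[0,2]$. Since $S$ is bounded, these $n$ units intersect in a bounded set $\Omega\supseteq V_0$.

On $\Omega$, any inequality $f\le0$ with $f$ affine coincides with the unit $\{x:\max S+\rho f(x)\in S\}$ for sufficiently small $\rho>0$. This handles the linear inequalities in (8).

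For $x_i\notin(\eta,1)$, map a gap between two consecutive intervals of $S$ onto $(\eta,1)$. When $c_S$ is small, the two intervals cover $[0,\eta]$ and $[1,1+\eta]$. This is the only use of a second margin. If $s=1$ and label flipping is allowed, a flipped margin does the same up to a null set.

Thus $V$ is an intersection of $r=\mathrm{poly}(d)$ units $H_1,\dots,H_r$.

**The distinguisher** Turn each sample into a uniform point of its cube. Run the learner with $\epsilon=0.1$ and $\delta=1/(10r)$. Then test whether its region $A$ accepts a fresh uniform point of $V_0$.

If the samples are uniform, the data are uniform on $V_0$, which lies in an $S$-unit. The test accepts with probability at least $0.9$.

If they are LWE samples, each $H_j$ is a legitimate normal region for the same data distribution. Therefore
$$\mathbb E\,R_{\mathcal O}(A;V)\le\sum_j\mathbb E\,R_{\mathcal O}(A;H_j)\le0.1.$$
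With probability at least $0.8$, we have $R_{\mathcal O}(A;V)\le1/2$ and so $\mathrm{Vol}(A)\le2\,\mathrm{Vol}(V)\le0.06\,\mathrm{Vol}(V_0)$. The test accepts with probability at most $0.26$, which distinguishes the two cases.

The distinguisher uses the learner's model of computation, with polynomial overhead. If the learner and its membership test are ordinary algorithms that read inputs digit by digit, the digits can be generated on demand. ∎

## D RELATED WORKS

**Learning from normal data** Without a reference measure, even planar halfspaces cannot be learned from positive examples alone (Natarajan, 1987). Efficient algorithms with relative volume guarantees have typically assumed that the data are uniform on the target. This includes parallelotopes (Frieze et al., 1996), simplices (Anderson et al., 2013) and Boolean classes (De et al., 2015). Corollary 2.2 does not need this assumption.

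Lee et al. (2026) handle more general classes when the data are smooth with respect to a reference distribution and the target has non-negligible mass. Their error is additive, and the exponent of their running time is typically polynomial in the inverse error. Our error is relative to the accepted volume, however small that volume is.

The closest work on arbitrary data is Gao et al. (2025). In polynomial time, they compete with the best Euclidean ball within a volume factor $\exp(\widetilde O(\sqrt n))$, at any coverage level. We compete with every polytope with polynomially many facets within a factor $1+O(\delta)$. In exchange, we need quasi-polynomial time and a competitor that covers all of $D$.

**Intersections of halfspaces** With labeled examples, recent algorithms take subexponential time for few halfspaces (Alman et al., 2026) or under a separation condition (Patel & Vempala, 2026). The general distribution-free problem is cryptographically hard (Klivans & Sherstov, 2009). This does not conflict with Corollary 2.2, because our errors on anomalies are measured by volume.

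**Techniques** Shrinking a superset of the target that can be sampled is in the spirit of the densifiers of De et al. (2015). Reweighting by squared polynomials follows Lasserre (2011), and program (3) is related to the matricial relaxations of Helton et al. (2013). Lemma B.5 is a standard short-time estimate from stochastic localization, proved here with the parameters we need.

The lower bound in C.2 uses the hidden-direction construction of Diakonikolas et al. (2017). Diakonikolas et al. (2024) prove an analogous bound for reliable learning of Gaussian halfspaces. The reduction in C.3 adapts the quadratic lifting of Klivans & Sherstov (2009); see also Tiegel (2024). The second margin confines the volume to small cubes at Boolean points, which makes that lifting apply to open space risk.
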